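# Halving the Exponent of a Structured Probability Space: Constructions and Lower Bounds for Partial Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic sentential decision diagrams (PSDDs) have been used to learn distributions over partial rankings, which place $n$ items into $t$ tiers of prescribed sizes. We study how small these representations can be. For a fixed number $t\ge3$ of equal tiers, the standard variables require diagrams of size $n^t$, up to polylogarithmic factors, under every vtree. We give a redundant encoding of size $n^{t/2+O(1)}$. It contains every ranking, represents the uniform distribution within any constant relative error, and keeps incomplete examples and ratings tractable. We then show that the exponent cannot be lowered further, beyond its additive constant. For any variables and any decoding rule, if the PSDD gives no ranking more than twice its uniform probability, then its size times the size needed for some incomplete example is at least $n^{t/2-O(1)}$. The results extend to unequal tiers, the last one provided that three tiers are large.

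## 1 Introduction

Knowledge compilation offers a general recipe for learning distributions over combinatorial objects. One encodes the objects with Boolean variables, compiles the valid instantiations into a sentential decision diagram (SDD) [Darwiche, 2011], and attaches parameters to obtain a PSDD [Kisa *et al.*, 2014]. Choi, Van den Broeck and Darwiche [2015] extended this recipe to queries and incomplete examples that are themselves SDDs. For a PSDD of size $s$ and an SDD of size $s'$ with the same vtree, their algorithm computes the probability of the SDD in time $O(ss')$.

The scalable part of their case study is the space of partial rankings. They compile it with one choice of variables and one static vtree. It is natural to ask what could be gained from a better vtree, from circuits that have no vtree, or from different variables altogether.

We answer all three questions. Let $W$ be the product of the tier sizes, omitting a largest one. The table gives our bounds, suppressing factors of $(t\log n)^{O(t)}$.

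| Quantity | Lower bound | Upper bound |
|---|---|---|
| SDD size, standard variables, best vtree | $nW$ | $nW$ |
| DNNF size, standard variables | $\sqrt W$ | $n^2\sqrt W$ |
| Cost $ss'$ of the worst incomplete example, best encoding | $\sqrt W$ | $n^3\sqrt W$ |

The last row ranges over encodings whose PSDD gives no ranking more than twice its uniform probability. Its lower bound assumes three tiers of size at least $\gamma n$, and loses a further factor $\gamma^{-O(t)}$.

For a fixed number $t\ge3$ of equal tiers, the exponent thus falls from $t$ to $t/2+O(1)$, and no further. Here $O(1)$ does not depend on $t$. Choi *et al.* also describe the tiers $1,1,2,4,\ldots,n/2$ of a single-elimination tournament. For these, the first row is $n^{(1/2+o(1))\log_2n}$ and the other two are $n^{(1/4+o(1))\log_2n}$.

Our main technical contribution is the last lower bound, in which variables have no prescribed meaning and decoding need not be efficient. We show that small SDDs for incomplete examples force a meaning on them. After conditioning on a suitable example and on diagram nodes, each side of a vtree cut determines the tiers of its own set of items, with few errors.

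We begin with definitions, and then treat the standard variables. We next give the redundant encoding, followed by the lower bound for arbitrary encodings. We close with related work.

## 2 Representing Partial Rankings

Fix $n\ge3$, $t\ge2$ and positive tier sizes $m=(m_1,\ldots,m_t)$ that sum to $n$. We number the tiers so that $m_t$ is largest, and put $W=m_1\cdots m_{t-1}$. A *ranking* is a word $y\in[t]^n$ with $m_j$ entries equal to $j$, for each $j$. Let $\Omega$ be the set of rankings. For $I\subseteq[n]$, the *count vector* $N_I(y)$ lists how many items of $I$ lie in each tier.

The *standard variable* $A_{ij}$ is true when $y_i=j$. An *example* is an instantiation of some of the standard variables. All constants hidden in our asymptotic notation are absolute.

**Traces.** As in Choi *et al.* [2015], SDDs are normalized for a vtree. We measure size by the number of nodes and elements, which is within a constant factor of the usual measure. Every model of an SDD has a unique *trace*: start at the root, select the element whose prime is satisfied, and continue into its prime and sub. The trace contains one SDD node for each vtree node $v$.

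Write an instantiation as $(a,b)$, where $a$ sets the variables under $v$ and $b$ sets the others. If two traces share their node at $v$, exchanging the parts below that node gives two more traces. Hence, the models passing through a given node form a product set. Similarly, the models passing through a given element at $v$ form a product of three sets: left of $v$, right of $v$, and outside $v$. A PSDD multiplies parameters along the trace, so conditioning it on such a set makes the parts independent.

**Encodings.** An *encoding* of $\Omega$ is a PSDD over any set of Boolean variables, together with any map $Y$ from its support to $\Omega$. We write $\mu$ for the PSDD distribution, and call the members of its support *codes*. An SDD *represents* a query $Q\subseteq\Omega$ if it has the same vtree and accepts a code $c$ exactly when $Y(c)\in Q$. It may behave arbitrarily on other instantiations.

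An encoding is *$\kappa$-flat* if $\mu(Y=y)\le\kappa/|\Omega|$ for every ranking $y$. Any SDD whose models correspond one-to-one to rankings yields a 1-flat encoding, by making parameters proportional to model counts. Since size does not depend on parameters, our lower bound applies to every diagram that has some flat parameterization.

**A counting estimate.** Let $\rho$ be the distribution on $[t]^n$ that independently puts each item in tier $j$ with probability $p_j=m_j/n$. It is constant on $\Omega$. For $0<\theta\le1$, define
$$M_\theta=e\,\theta^{-t/2}\sqrt{n/(Wm_t)}.$$

**Lemma 1.** *If $|I|\ge\theta n$, then $\rho(N_I=x)\le M_\theta$ for every $x$. Moreover, $\rho(\Omega)\ge e^{-t}\sqrt{n/(Wm_t)}$, and*
$$M_\theta^2/\rho(\Omega)\le e^{t+2}\theta^{-t}\sqrt{t/W}.$$

*Proof.* Let $P_\tau(k)=e^{-\tau}\tau^k/k!$. Stirling's bounds give $P_\tau(k)\le\tau^{-1/2}$, and $P_u(u)\ge1/(e\sqrt u)$ for integers $u\ge1$. If $u=|I|=\sum_jx_j$, then
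$$\rho(N_I=x)=\prod_jP_{up_j}(x_j)\Big/P_u(u).$$
This gives the first claim. Taking $I=[n]$ and $x=m$ gives the second. The third follows since $n\le tm_t$. ∎

## 3 Compiling with the Standard Variables

The natural compilation reads the items one at a time and maintains a count vector. We first show that vtree search cannot do much better.

**Theorem 1.** *Over the standard variables, $\Omega$ has an SDD of size $2^{O(t)}nW$. Under every vtree, every SDD for $\Omega$ has size at least $nW/(t\log n)^{O(t)}$.*

Choi *et al.* report sizes for $n=k^3$ items and tiers of sizes $1,\,k-1,\,k^2-k,\,k^3-k^2$. All their reported sizes lie between $5n^2$ and $7n^2$. Here $W=\Theta(n)$, so quadratic growth is optimal up to polylogarithmic factors.

*Proof.* There are at most $(n+1)\prod_{j<t}(m_j+1)$ count vectors. Reading the next item from each takes $O(t^2)$ nodes. The resulting OBDD is an SDD for a right-linear vtree.

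For the lower bound, take an SDD of size $s$, where we may assume $s\le n^t$. The *signature* of a ranking at a vtree node $v$ consists of the set of items whose true variable is under $v$, and their count vector. Rankings that share a node at $v$ have the same signature, since exchanging their parts must preserve all row and column sums of $(A_{ij})$.

Put $\lambda=\log_2s$ and $u=\lceil t^2\lambda\rceil$. Call tier $j$ *large* if $m_j>\lambda$. We may assume $u\le n/100$, as otherwise $nW\le(100u)^t$ and the claim is trivial. In particular, tier $t$ is large.

An item is *inside* $v$ if all its variables for large tiers are under $v$, *outside* $v$ if none are, and *split* otherwise. At most $u$ items are split. Otherwise, there are large tiers $j,j'$ and $\lfloor\lambda\rfloor+1$ items that have $A_{ij}$ under $v$ but not $A_{ij'}$. Every way of placing these items in tiers $j,j'$ extends to a ranking, giving more than $s$ signatures.

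Let $|v|$ count the variables $A_{it}$ under $v$. Then at least $|v|-u$ items are inside $v$, and at least $n-|v|-u$ are outside. For $j<t$, put $r_j=\lfloor m_j/(100t)\rfloor$ if $j$ is large, and $r_j=0$ otherwise. Let $r=\sum_jr_j\le m_t/100$ and $G=r+u\le n/50$.

Choose $v_0$ with $n/3\le|v_0|\le2n/3$. Consider a node $v$ in its subtree, with children $v_1,v_2$ named so that $|v_1|\ge|v_2|$. Call $v$ *active* if $|v_1|\ge G$. For active $v$, put $q=\min(\max(|v_2|-u,0),r)$. There is a ranking that places:

- $r$ items inside $v_1$ into tiers $j<t$, with $r_j$ in tier $j$;
- $q$ items inside $v_2$ into tiers $j<t$, with at most $r_j$ in tier $j$;
- $r+q$ items outside $v$ into tier $t$.

Pair the first $r+q$ items with the last $r+q$. Exchanging tiers within subsets of these pairs produces at least $(q+1)\prod_j(r_j+1)$ different pairs of count vectors at $v_1,v_2$. An element at $v$ fixes both vectors, so there are at least this many elements at $v$. Note that $q+1\ge\min(|v_2|,G)/(u+1)$.

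Let $f(v)$ be the sum of $\min(|v_2|,G)$ over the active nodes in the subtree of $v$. We claim that $f(v)\ge|v|/2-G$. If $v$ is a leaf or is inactive, the right side is negative. If $v$ is active and $|v_2|\le2G$, then $f(v)\ge f(v_1)+|v_2|/2$. Otherwise, $f(v)=f(v_1)+f(v_2)+G$. The claim follows by induction, so $f(v_0)\ge n/7$.

Finally, $r_j+1\ge m_j/(100t+\lambda)$, and therefore
$$s\ \ge\ \frac{nW}{7(u+1)(100t+\lambda)^{t-1}}.\qquad∎$$

## 4 Distributions over a Redundant Space

Most count vectors in the natural compilation are needed only by rankings that are unusual for the chosen item order. We avoid them by letting a code select its own order. Since the variables will refer to slots in that order, a single vtree serves every selection.

Say that a query has *width* $D$ if, for every item order, it is decided by a layered automaton that reads the tiers in that order and has at most $D$ states per layer. Examples have width 2, as do diversity constraints such as "some comedy is in the top two tiers." The pairwise constraints induced by ratings on $r$ levels have width $(t+1)^{2r}$, since it suffices to remember the best and worst tier seen for each level.

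**Theorem 2.** *Let $0<\eta\le1$. There are $H=O(\eta^{-2}n\log t)$ and $B=n\sqrt W\cdot O(\log n)^{t/2}$, and a set of codes with a vtree and a decoding onto $\Omega$, such that:*

1. *A PSDD of size $O(B+\log H)$ gives every ranking probability $(1\pm\eta)/|\Omega|$.*
2. *For any positive weights $\omega_{ij}$, a PSDD of size $O(HB)$ represents the distribution $Pr(y)\propto\prod_i\omega_{i,y_i}$ on $\Omega$, within a factor $1\pm\eta$ on every ranking.*
3. *Every query of width $D$ is represented exactly by an SDD of size $O(Hnt^2D)$.*

The error is relative and holds for each ranking, so it also holds for every query, however unlikely.

*Proof.* Let $\Delta_j=\sqrt{m_j\ln(4nt)/2}$. Call a word $x\in\Omega$ *steady* if, for all $q\le n$ and $j<t$, the number of $j$'s among its first $q$ entries is within $\Delta_j$ of $m_jq/n$.

In a uniform word, the positions of $j$ form a sample of size $m_j$ without replacement. By the inequality of Hoeffding [1963], each condition fails with probability at most $2\exp(-2\Delta_j^2/m_j)=1/(2nt)$. Hence, the fraction $f$ of steady words is at least $1/2$.

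Let $H$ be the least power of two with $H\ge54\eta^{-2}\ln(4|\Omega|)$. Draw independent uniform permutations $\sigma_1,\ldots,\sigma_H$ of the items. A code is a pair $(z,x)$ with $z\in[H]$ and $x$ steady. It decodes to the ranking with $y_{\sigma_z(q)}=x_q$ for all $q$.

The number of codes of a fixed ranking is binomial with mean $fH$. By the Chernoff bound, it lies outside $(1\pm\eta/3)fH$ with probability at most $2\exp(-\eta^2H/54)\le1/(2|\Omega|)$. So with probability at least $1/2$, it lies in this range for every ranking. Fix such permutations.

Write $z$ in binary, followed by $t$ indicator variables for each $x_q$. Use the right-linear vtree for this order. Steadiness is checked by maintaining one of at most $(n+1)\prod_{j<t}(2\Delta_j+1)$ count vectors, at a cost of $O(t^2)$ nodes each. The uniform PSDD on this diagram proves (1), because $(1+\eta/3)/(1-\eta/3)\le1+\eta$.

For (2), branch on $z$ and use a separate copy of the diagram for each value. In copy $z$, give weight $\omega_{\sigma_z(q),j}$ to the choice $x_q=j$, and make parameters proportional to weighted model counts. A ranking then has probability proportional to its weight times its number of codes.

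For (3), branch on $z$ and run the automaton for the order $\sigma_z$. ∎

Taking $\eta=1$ gives a 2-flat encoding in which every example has cost $ss'\le n^3\sqrt W\cdot O(\log n)^{t/2}$. The selector $z$ is never observed, but the EM algorithm of Choi *et al.* applies unchanged, as it accepts arbitrary SDDs as data.

The same construction works over the standard variables if we give up the vtree and determinism. Recall that a DNNF is a circuit of conjunctions and disjunctions over literals, in which the inputs of a conjunction share no variables. We take gates to have two inputs, and count gates.

**Theorem 3.** *Over the standard variables, the smallest DNNF for $\Omega$ has size between $\sqrt W/2^{O(t)}$ and $n^2\sqrt W\cdot O(\log n)^{t/2}$.*

*Proof.* For the upper bound, take $\eta=1$ and disjoin the $H$ diagrams that check steadiness in the orders $\sigma_z$.

For the lower bound, consider proof trees, which keep one input of each disjunction and both inputs of each conjunction. No two models differ in just one variable, so the literals of a proof tree specify a complete ranking. Subtrees at a common gate can be exchanged. Hence, each gate fixes the set $I$ of items with a positive literal below it, and also their count vector.

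Descending toward the input with more positive literals, we find in every proof tree a gate with $n/3\le|I|\le2n/3$. By Lemma 1, such a gate serves at most a fraction $M_{1/3}^2/\rho(\Omega)\le2^{O(t)}/\sqrt W$ of the rankings. ∎

## 5 Querying under Arbitrary Encodings

A small PSDD alone is easy to obtain: number the rankings in binary. The difficulty is to keep examples small at the same time.

**Theorem 4.** *Suppose that three tiers have size at least $\gamma n$. If a $\kappa$-flat encoding has a PSDD of size $s$, and every example is represented by an SDD of size at most $s'$, then*
$$ss'\ \ge\ \frac{\sqrt W}{\kappa\,(\gamma^{-1}t\ln n)^{O(t)}}.$$

The proof first finds an example under which recombining two codes rarely sends an item to a new tier. It deduces that the two sides of a cut divide the items between them. It then finds cuts where both sides have many items, and applies Lemma 1.

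Put $S=ss'$ and $L=\gamma^{-1}t\ln n$. Note that $\gamma\le1/3$, so $L\ge9$. Since $W\le n^t$, we may assume that $S,\kappa\le n^t$ and that $n\ge L^{C}$ for a large absolute constant $C$. Define
$$K=\kappa/\rho(\Omega),\qquad\varepsilon=1/(100S),\qquad\delta=\varepsilon/(8n).$$
Flatness says that $\mu(Y=y)\le K\rho(y)$ for all $y$. By Lemma 1, $\ln K=O(t\ln n)$.

For each example $E$, fix an SDD of size at most $s'$ that represents it. Write $\mu_E$ and $\rho_E$ for the distributions conditioned on $E$. Then $\rho_E$ is still a product distribution over items.

Group the codes that satisfy $E$ by the nodes at $v$ of their two traces, one in the PSDD and one in the SDD. We call the groups *cells* at $v$. Grouping by elements instead gives *boxes* at $v$. By Section 2, the two parts of a code are independent within a cell, and the three parts are independent within a box. A box at $v$ lies in one cell at $v$ and in one cell at each child of $v$. In total, there are at most $S$ cells, at most $S$ boxes and at most $S$ vtree nodes.

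*Mass* will refer to $\mu_E$. A cell is *heavy* if its mass is at least $\varepsilon$.

### 5.1 Choosing an Example

Let $c=(a,b)$ and $c'=(a',b')$ be codes, split at $v$, such that $(a,b')$ is also a code. Define
$$d_v(c,c')=\big|\{i:\ Y_i(a,b')\notin\{Y_i(c),Y_i(c')\}\}\big|.$$
Put $k=\lceil(2t/\gamma)\ln(16SK/(\delta\varepsilon^2))\rceil=O(L^2)$.

**Lemma 2.** *There is an example $E$, with at most one literal per item, such that:*

1. *$\mu(E)\ge\rho(E)/4$;*
2. *the set $F$ of items not mentioned by $E$ has size at least $n/4$;*
3. *in every heavy cell, at any node $v$, two independent draws satisfy $d_v>k$ with probability at most $\delta$.*

*Proof.* Independently for each item, let $o_i=0$ with probability $1/2$, and let $o_i$ be uniform in $[t]$ otherwise. Let $E(o,y)$ record the value that $y$ gives to $A_{i,o_i}$, for each $i$ with $o_i\ne0$. Draw $c$ from $\mu$, independently of $o$, and take $E=E(o,Y(c))$.

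An example with pattern $o$ is drawn with probability $Pr(o)\mu(E)$. So (1) fails with probability at most $1/4$. Property (2) fails with probability at most $e^{-n/8}<1/4$.

Let $\Phi(E)=0$ if (1) fails. Otherwise, let $\Phi(E)$ be the sum over $v$ of the probability that two independent draws from $\mu_E$ share a cell at $v$ and have $d_v>k$. We bound the expectation of $\Phi$.

For tiers $j$ and $x$, put $\pi_j(x)=p_j$ if $x=j$, and $\pi_j(x)=1-p_j$ otherwise. Define
$$w(x,x',x'')=\frac12+\frac1{2t}\sum_{j=1}^t\frac{\mathbf 1[x,x',x''\text{ all equal }j\text{, or all differ from }j]}{\pi_j(x)},$$
and $w(x,x')=w(x,x',x)$. For every $x$, we have $\sum_{x'}p_{x'}w(x,x')=1$.

If $c,c'$ share a cell, then $(a,b')$ is a code, and the rankings $y=Y(c)$, $y'=Y(c')$ and $y''=Y(a,b')$ all satisfy $E(o,y)$. This pair contributes at most $Pr(o)\mu(c)\mu(c')/\mu(E)$ to the expectation. Using $1/\mu(E)\le4/\rho(E)$ and summing over $o$ gives
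$$\mathbb E\,\Phi\ \le\ 4\sum_v\ \sum_{c,c':\,d_v(c,c')>k}\mu(c)\mu(c')\prod_iw(y_i,y_i',y_i'').$$

If $x''\in\{x,x'\}$, then $w(x,x',x'')=w(x,x')$. Otherwise, only tiers $j\notin\{x,x',x''\}$ contribute to $w(x,x',x'')$. Since $1-p_j\ge2\gamma$ for every $j$, we get
$$w(x,x',x'')\le\frac12+\frac1{4\gamma}\le\frac1{2\gamma}.$$
All these terms also occur in $w(x,x')$, where $j=x''$ adds at least $1/(2t)$. In this case, therefore, $w(x,x')\ge(1+\gamma/t)\,w(x,x',x'')$.

For fixed $y$, flatness gives
$$\sum_{c'}\mu(c')\prod_iw(y_i,y_i')\ \le\ K\sum_{y'\in[t]^n}\rho(y')\prod_iw(y_i,y'_i)\ =\ K.$$
It follows that $\mathbb E\,\Phi\le4SK(1+\gamma/t)^{-k}\le\delta\varepsilon^2/4$. By Markov's inequality, some example satisfies (1), (2) and $\Phi\le\delta\varepsilon^2$. Two draws both land in a given heavy cell with probability at least $\varepsilon^2$, which gives (3). ∎

Fix this example from now on. By flatness and (1), every $Z\subseteq[t]^n$ satisfies
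$$\mu_E(Y\in Z)\le4K\rho_E(Z).\tag{$*$}$$

### 5.2 Dividing the Items

**Lemma 3.** *There is an integer $\ell=O(L^3)$ with the following property. Every heavy cell has a set $I$ of items, and maps $\varphi(a)\in[t]^I$ and $\psi(b)\in[t]^{[n]\setminus I}$, such that $Y(a,b)$ and $(\varphi(a),\psi(b))$ differ on at most $\ell$ items, except on a fraction at most $\varepsilon$ of the cell's mass.*

*Proof.* Let $\nu$ be $\mu_E$ conditioned on the cell. All parts below are drawn independently from its two marginals. Define
$$\alpha_i=Pr[Y_i(a,b)\ne Y_i(a',b)],\qquad\beta_i=Pr[Y_i(a,b)\ne Y_i(a,b')],$$
and let $I=\{i:\alpha_i\ge\beta_i\}$. Changing one part at a time shows that
$$\alpha_i+\beta_i\ \ge\ Pr[Y_i(a,b)\ne Y_i(a',b')]\ \ge\ 1-\max_j\nu(Y_i=j).$$

An item with a positive literal in $E$ is *fixed*, as its tier is constant on the cell. Any other item is excluded from at most one tier, so two tiers of size at least $\gamma n$ remain open to it. Thus $\rho_E$ gives each of its tiers probability at most $1-\gamma$. Call such an item *skewed* if $\nu$ gives one of its tiers probability above $1-\gamma/2$.

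By $(*)$, the law of $Y$ under $\nu$ has relative entropy at most $\ln(4K/\varepsilon)$ with respect to $\rho_E$. As $\rho_E$ is a product, this also bounds the sum of the relative entropies of the marginals. By Pinsker's inequality, a skewed item contributes at least $\gamma^2/2$. So at most $h=2\gamma^{-2}\ln(4K/\varepsilon)=O(L^2)$ items are skewed. Every item that is neither fixed nor skewed has $\max(\alpha_i,\beta_i)\ge\gamma/4$.

Now draw $a_0,a_1,a_2,b_0,b_1,b_2$, and consider the independent random sets
$$U=\{i:Y_i(a_0,b_1)\ne Y_i(a_0,b_2)\},\qquad V=\{i:Y_i(a_1,b_0)\ne Y_i(a_2,b_0)\}.$$
Suppose that $i\in U\cap V$. Then $Y_i(a_0,b_0)$ differs from $Y_i(a_0,b_q)$ for some $q\in\{1,2\}$, and from $Y_i(a_r,b_0)$ for some $r\in\{1,2\}$. So $i$ is counted by $d_v((a_0,b_q),(a_r,b_0))$. Each of these four pairs consists of two independent draws from $\nu$. Lemma 2 therefore gives
$$Pr[\,|U\cap V|>4k\,]\le4\delta.$$

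Let $\ell=2\lceil h+4(4k+1)/\gamma\rceil$. Condition on any value of $U$ with $|U\cap I|>\ell/2$. Since $U$ contains no fixed item, the expected size of $U\cap V$ is $\sum_{i\in U}\alpha_i\ge4k+1$. This size is at most $n$, so it exceeds $4k$ with conditional probability at least $1/n$. Hence,
$$Pr[\,|U\cap I|>\ell/2\,]\le4n\delta.$$

Fix a value of $b_2$ that preserves this bound, and let $\varphi(a)$ be the restriction of $Y(a,b_2)$ to $I$. Symmetrically, $Pr[\,|V\setminus I|>\ell/2\,]\le4n\delta$. Fix a value of $a_2$ that preserves this bound, and let $\psi(b)$ be the restriction of $Y(a_2,b)$ to $[n]\setminus I$. The total failure probability is at most $8n\delta=\varepsilon$. ∎

### 5.3 Finding a Balanced Cut

Fix $I,\varphi,\psi$ for each heavy cell, and put $\theta=\gamma/200$. A heavy cell is *outer* if $|F\cap I|<\theta n$, *inner* if $|F\setminus I|<\theta n$, and *balanced* otherwise.

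**Lemma 4.** *The union of the balanced cells has mass at least $1/2$.*

*Proof.* We use Hamming distance between the restrictions of rankings to $F$. Under $\rho_E$, each item of $F$ differs from a prescribed tier with probability at least $\gamma$, independently. By the Chernoff bound and $(*)$, the codes that decode into any one ball of radius $\gamma n/8$ have mass at most
$$4K e^{-\gamma n/32}<\varepsilon/4.\tag{$**$}$$
Let $r=\theta n+\ell$. Since $n\ge L^C$, we have $\ell\le\theta n$, and so $6r\le\gamma n/8$.

Call a code *bad at $v$* if its cell at $v$ is not heavy, or if it is one of the exceptions in Lemma 3 for that cell. Each cell contributes mass at most $\varepsilon$. Summed over $v$, the mass of bad codes is thus at most $S\varepsilon$.

In an outer cell, a code that is not bad decodes to within distance $r$ of a function of $b$. In an inner cell, the same holds with a function of $a$. At the root, $b$ has one value, so $(**)$ rules out an outer cell. At a leaf, $a$ has at most two values, so $(**)$ rules out an inner cell.

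Call a box at $v$ *poor* if its mass is below $\varepsilon$, or if more than $1/8$ of its mass is bad at $v$ or at a child of $v$. Poor boxes have total mass at most $S\varepsilon+16S\varepsilon<1/2$.

Take a code that lies in no poor box. All its cells are heavy. Suppose that none is balanced. Then its root cell is inner and its leaf cells are outer. So there is a node $v$ where its cell is inner, while its cells at both children are outer.

Consider its box at $v$. For each of the three parts, there is a function that ignores this part and is within distance $r$ of $Y$, on all codes of the box that are bad at none of these three nodes. Draw two independent codes from the box, and pass from the first to the second by replacing one part at a time. Each of the four codes on this path has the distribution of the box. With probability at least $1/2$, none is bad at these nodes, and each step then moves $Y$ by at most $2r$.

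Hence, some ball of radius $6r$ receives half the mass of the box, which is at least $\varepsilon/2$. This contradicts $(**)$. ∎

*Proof of Theorem 4.* We bound the mass of a balanced cell $R$. Since $\varepsilon\le1/4$, there is a part $b^*$ such that $(a,b^*)$ is an exception in Lemma 3 with probability at most $1/4$ over $a$. So on at least half the mass of $R$, neither $(a,b)$ nor $(a,b^*)$ is an exception.

For such a code, $N_I(Y(a,b))$ is within $\ell$ of the count vector of $\varphi(a)$, in each coordinate. As $Y(a,b^*)$ is a ranking, that vector is in turn within $\ell$ of $m$ minus the count vector of $\psi(b^*)$. Thus half of $R$ decodes into a set $Z\subseteq\Omega$ on which $N_I$ takes at most $(4\ell+1)^t$ values.

Under $\rho_E$, the vectors $N_I$ and $N_{[n]\setminus I}$ are independent. Each has an independent summand that counts at least $\theta n$ items of $F$, so each takes any given value with probability at most $M_\theta$. On $\Omega$, one determines the other. Hence $\rho_E(Z)\le(4\ell+1)^tM_\theta^2$. By $(*)$ and Lemma 1,
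$$\mu_E(R)\ \le\ 8K(4\ell+1)^tM_\theta^2\ \le\ 8\kappa\,e^{t+2}\Big(\frac{4\ell+1}{\theta}\Big)^t\sqrt{\frac tW}\ \le\ \frac{\kappa L^{O(t)}}{\sqrt W}.$$
There are at most $S$ cells, so Lemma 4 gives $S\ge\sqrt W/(\kappa L^{O(t)})$. ∎

## 6 Conclusion and Related Work

We have shown that the compilation of partial rankings by Choi *et al.* [2015] is nearly optimal for its variables, and that redundant codes halve its exponent. When three tiers are large, no flat encoding that supports incomplete examples does substantially better. The gain is asymptotic, and the smaller PSDDs have fewer parameters, so they do not reproduce every distribution of the original model. We leave open whether a one-to-one encoding, or a deterministic DNNF, can attain the exponent $t/2$.

Earlier lower bounds for rankings concern total rankings over fixed variables. DNNFs need exponential size for permutation matrices [de Colnet, 2020] and for linear orders given by pairwise variables [de Haan, 2018]. The lower bound in Theorem 3 follows the gate-counting method used for the permanent by Jerrum and Snir [1982]. The link between circuit nodes and product sets is standard [Pipatsrisawat and Darwiche, 2010; Bova *et al.*, 2016].

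Alternative encodings of permutations have been designed for decision diagrams [Minato, 2011; Inoue, 2017], and Sieling [2002] proved lower bounds that survive linear changes of variables. Huang *et al.* [2012] characterized the observations that decompose for riffle independent models. Theorem 4 instead fixes the observations and ranges over all flat encodings.

Theorem 2 builds on two known ideas. A random item order narrows a dynamic program, as He and Xu [2023] showed for knapsack, noting earlier uses. A small family of random relabelings turns an average-case cover into a worst-case one, as in work on balanced chains [Fabris *et al.*, 2026; see also Kush, 2026]. Copying PSDD nodes to give them separate parameters appears in Liang *et al.* [2017]. Lemma 3 is in the spirit of quantitative versions of Arrow's theorem, where two influential voters force a paradox [Kalai, 2002; Mossel, 2012].

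## References

[Bova *et al.*, 2016] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. In *Proceedings of IJCAI*, 2016.

[Choi *et al.*, 2015] A. Choi, G. Van den Broeck, and A. Darwiche. Tractable learning for structured probability spaces: A case study in learning preference distributions. In *Proceedings of IJCAI*, 2015.

[Darwiche, 2011] A. Darwiche. SDD: A new canonical representation of propositional knowledge bases. In *Proceedings of IJCAI*, 2011.

[de Colnet, 2020] A. de Colnet. A lower bound on DNNF encodings of pseudo-Boolean constraints. In *Proceedings of SAT*, 2020.

[de Haan, 2018] R. de Haan. Expressing linear orders requires exponential-size DNNFs. arXiv:1807.06397, 2018.

[Fabris *et al.*, 2026] T. B. Fabris, N. Limaye, S. Srinivasan, and A. Yehudayoff. Multilinear algebraic branching programs and the min-partition rank method. Preprint, 2026.

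[He and Xu, 2023] Q. He and Z. Xu. Simple and faster algorithms for knapsack. arXiv:2308.11307, 2023.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[Huang *et al.*, 2012] J. Huang, A. Kapoor, and C. Guestrin. Riffled independence for efficient inference with partial rankings. *JAIR*, 44, 2012.

[Inoue, 2017] Y. Inoue. *Studies on Permutation Set Manipulation Based on Decision Diagrams*. PhD thesis, Hokkaido University, 2017.

[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29, 1982.

[Kalai, 2002] G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics*, 29, 2002.

[Kisa *et al.*, 2014] D. Kisa, G. Van den Broeck, A. Choi, and A. Darwiche. Probabilistic sentential decision diagrams. In *Proceedings of KR*, 2014.

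[Kush, 2026] D. Kush. An unconditional barrier for proving multilinear algebraic branching program lower bounds. arXiv:2604.00746, 2026.

[Liang *et al.*, 2017] Y. Liang, J. Bekker, and G. Van den Broeck. Learning the structure of probabilistic sentential decision diagrams. In *Proceedings of UAI*, 2017.

[Minato, 2011] S. Minato. πDD: A new decision diagram for efficient problem solving in permutation space. In *Proceedings of SAT*, 2011.

[Mossel, 2012] E. Mossel. A quantitative Arrow theorem. *Probability Theory and Related Fields*, 154, 2012.

[Pipatsrisawat and Darwiche, 2010] K. Pipatsrisawat and A. Darwiche. A lower bound on the size of decomposable negation normal form. In *Proceedings of AAAI*, 2010.

[Sieling, 2002] D. Sieling. Lower bounds for linearly transformed OBDDs and FBDDs. *Journal of Computer and System Sciences*, 64, 2002.
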